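# Convergence of the projected MAAOR method for the linear complementarity problem beyond the majorizer bound

Claude

*Autonomous unpublished manuscript*

**Abstract**

The projected "*Matrix Analogue of the AOR (MAAOR)*" method is considered for the Linear Complementarity Problem (LCP) with an $H_+$-matrix. Its known convergence intervals come from a nonnegative majorizer of the iteration. We prove a stronger criterion, which assigns an oval in the complex plane to each row. The ovals can be used in all rows if the relaxation parameters have a common value $\omega\le 3/2$, or if $\omega_{\max}\le 1+\frac25\min\{1,\omega_{\min}\}^2$. Under either restriction, and for $\omega_i-1\le r_i\le1$, the Jacobi radius $\rho$ of the comparison matrix in the classical bound $\omega_i<2/(1+\rho)$ can be replaced by its Gauss-Seidel radius. On strictly diagonally dominant matrices with given bounds on the lower and upper row sums, the criterion is necessary and sufficient for scalar parameters with $\omega\le3/2$. The radius of the oval is then the exact worst-case convergence factor whenever it lies between $2(\omega-1)$ and $1$. The number $3/2$ is best possible: for every $\omega\in(3/2,2)$ there is a problem that passes the oval test and on which the projected method cycles. Finally, projected Gauss-Seidel is shown to be optimal in two worst-case senses that concern the actual iterates.

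**AMS (MOS) Subject Classifications:** Primary 65F10; Secondary 90C33

**Keywords:** linear complementarity problem (LCP), $H_+$-matrices, AOR and MAAOR iterative methods, convergence intervals, convergence factor, Zames-Falb multipliers.

**Running Title:** Projected MAAOR beyond the majorizer bound

## 1 Introduction

For $A\in\mathbb R^{n\times n}$ and $q\in\mathbb R^n$, the *Linear Complementarity Problem (LCP)* asks for a vector $z$ with

$$z\ge0,\qquad Az+q\ge0,\qquad z^T(Az+q)=0. \tag{1.1}$$

Throughout, $A$ is an $H_+$-matrix, that is, a real nonsingular $H$-matrix with positive diagonal entries. Then (1.1) has exactly one solution $z^*$ [4, 5]. After dividing each row by its diagonal entry we may write $A=I-B$, with $B=(b_{ij})=L+U$ and $L$, $U$ strictly lower and strictly upper triangular. We put

$$\rho_J:=\rho(|B|)<1,\qquad \rho_{GS}:=\rho\big((I-|L|)^{-1}|U|\big).$$

By the Stein-Rosenberg theorem [23], $0<\rho_{GS}<\rho_J$ whenever $\rho_J>0$.

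The usual iterative methods for (1.1) are the modulus algorithm [21], the modulus-based splitting methods [3] and the projected methods; a recent review is [11]. This work deals with the last class. Three lines of earlier work bear on it.

a) For *symmetric* matrices, Cryer [6] and Mangasarian [15] analyzed projected relaxation through the decrease of a quadratic function.

b) For *nonsymmetric* matrices, Ahn [1] bounded the iteration componentwise by a nonnegative matrix, a "*majorizer*". This approach was applied to the Generalized AOR method in [14, 17, 9]. Hadjidimos and Tzoumas [10] extended it to the MAAOR method of [8], which has parameters $\omega_i,r_i$ in row $i$. Their Theorem 4.1 gives convergence for irreducible $A$ if

$$\rho_J\max\{\omega_i,\,|2r_i-\omega_i|\}\le 1-|1-\omega_i|\quad\text{for all } i, \tag{1.2}$$

with at least one inequality strict. Their Theorem 4.3 singles out projected Gauss-Seidel as the "best" method, by a comparison of majorizers. For a scalar $\omega$ the majorizer cannot reach $\omega\ge 2/(1+\rho_J)$; see section 4.2 and, for SOR, [19, Theorem 5.2]. We know of no published criterion for general $H_+$-matrices that takes the projected MAAOR method beyond it.

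c) For *linear systems*, wider AOR domains follow from extrapolation and eigenvalue estimates [2, 16, 7]. These arguments require a linear iteration.

We show that an eigenvalue test of Gerschgorin type remains valid after projection, provided that

$$\omega_{\max}\le1+\tfrac25\min\{1,\omega_{\min}\}^2\qquad\text{or}\qquad \omega_1=\dots=\omega_n\le\tfrac32 . \tag{1.3}$$

The first alternative includes all choices with $\omega_i\in(0,1]$ and all choices with $\omega_i\in[1,7/5]$. If (1.3) fails, the new test can be used in a set of rows that satisfies it and the majorizer test in the others. The resulting Theorem 3.1 therefore contains the convergence theorems of [10].

The proof estimates a whole orbit in a quadratic seminorm. The sign inequality used in Lemma 3.2 is the one behind the O'Shea-Zames-Falb multipliers of control theory [26, 25]. Such multipliers were applied to convergence rates of algorithms in [12], and projected first-order optimization methods that keep their unconstrained rate bounds are given in [13]. The new ingredients here are the weights of Lemma 3.1, for which projection causes no loss, and their use row by row.

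The paper is organized as follows. Section 2 introduces the ovals, and section 3 proves the convergence theorem. Section 4 derives explicit intervals and proves that, for scalar parameters with $\omega\le3/2$, they are exact on classes of diagonally dominant matrices. It also shows that $3/2$ cannot be increased and determines the best method in the worst case. Section 5 contains examples, and section 6 discusses what remains open.

## 2 The MAAOR method and its ovals

Let $N:=\{1,\dots,n\}$, $R=\operatorname{diag}(r_i)$ with $r_i\in\mathbb R$, and $\Omega=\operatorname{diag}(\omega_i)$. We always assume $0<\omega_i<2$. With $x_+$ denoting the componentwise positive part, the projected MAAOR method of [10] is

$$z^{(k)}=\big(RLz^{(k)}+Qz^{(k-1)}-\Omega q\big)_+,\qquad Q:=I-\Omega+(\Omega-R)L+\Omega U. \tag{2.1}$$

Since $RL+Q=I-\Omega A$, its only fixed point is $z^*$. Theorem 3.1 of [10] states that $|z^{(k)}-z^*|\le G|z^{(k-1)}-z^*|$, where

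$$G:=(I-|R||L|)^{-1}\big(|I-\Omega|+|\Omega-R||L|+\Omega|U|\big). \tag{2.2}$$

We say that the method *converges* if $z^{(k)}\to z^*$ for all $q$ and $z^{(0)}$. Its *convergence factor* is

$$\kappa(A,R,\Omega):=\sup_{q,\,z^{(0)}}\min\Big\{1,\ \limsup_{k\to\infty}\|z^{(k)}-z^*\|^{1/k}\Big\}.$$

**Definition 2.1.** *For $0<\omega<2$, $r\in\mathbb R$ and $l,u>0$, the oval $\mathcal O$ and its radius $\tau=\tau(\omega,r,l,u)$ are*

$$\mathcal O:=\{\lambda\in\mathbb C:\ |\lambda-1+\omega|<l\,|r\lambda+\omega-r|+u\omega\},\qquad \tau:=\sup_{\lambda\in\mathcal O}|\lambda|.$$

The set $\mathcal O$ is open and contains $1-\omega$, so $|1-\omega|<\tau\le\infty$. We also use the functions

$$h_L(\lambda):=\frac{r\lambda+\omega-r}{\lambda-1+\omega},\qquad h_U(\lambda):=\frac{\omega}{\lambda-1+\omega},$$

which satisfy $h_L(1)=h_U(1)=1$.

**Lemma 2.1.** *For $\sigma>|1-\omega|$ the following are equivalent:*

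*i) $\tau\le\sigma$.*

*ii) $l|h_L|+u|h_U|\le1$ on the circle $|\lambda|=\sigma$.*

*iii) There is a $\theta\in(0,1)$ such that, on that circle,*

$$\frac{l^2|h_L|^2}{\theta}+\frac{u^2|h_U|^2}{1-\theta}\le1. \tag{2.3}$$

*Moreover, (2.3) holds on the circle if and only if it holds at $\lambda=\pm\sigma$.*

**Proof:** Since $\mathcal O$ is open, (i) implies (ii). The functions $lh_L+\epsilon uh_U$, $|\epsilon|=1$, are holomorphic on $|\lambda|\ge\sigma$, infinity included. So (ii) implies (i) by the maximum principle. The Cauchy-Schwarz inequality shows that (iii) implies (ii).

On the circle, $X:=l^2|r\lambda+\omega-r|^2$ and $Z:=|\lambda-1+\omega|^2$ are affine functions of $\xi=\operatorname{Re}\lambda\in[-\sigma,\sigma]$. Inequality (2.3) says that

$$\phi(\theta,\xi):=\frac{X(\xi)}\theta+\frac{u^2\omega^2}{1-\theta}-Z(\xi)\le0,$$

which proves the last assertion. As $\phi$ is convex in $\theta$ and affine in $\xi$, the minimax theorem [20] gives

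$$\inf_\theta\max_\xi\phi=\max_\xi\inf_\theta\phi=\max_\xi\big((\sqrt X+u\omega)^2-Z\big).$$

Under (ii) this number is nonpositive. The infimum on the left is attained, because $X(0)>0$ and $u\omega>0$ force $\max_\xi\phi\to\infty$ at both ends of $(0,1)$. Hence (iii) holds. □

The majorizer corresponds to the stronger condition

$$|1-\omega|+l\big(\sigma|r|+|\omega-r|\big)+u\omega\le\sigma, \tag{2.4}$$

which implies (ii) by the triangle inequality.

**Remark 2.1.** If $\omega\ge1$ and $r\notin(0,\omega)$, then (ii) at $\lambda=-\sigma$ is exactly (2.4). In this case $\tau\le\sigma$ and (2.4) are equivalent.

**Definition 2.2.** *A set of real numbers is compatible if it lies in an interval $[-\frac25(1-\alpha)^2,\ \alpha]$ with $0\le\alpha<1$, or if it consists of one point of $[-\frac12,0]$.*

Thus (1.3) says that $\{1-\omega_i: i\in N\}$ is compatible.

## 3 Convergence of the Projected MAAOR method

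**Theorem 3.1.** *Let $A$ be an $H_+$-matrix. Let the vector $v>0$ and the numbers $l_i,u_i>0$ satisfy*

$$\sum_{j<i}|b_{ij}|v_j\le l_iv_i,\qquad \sum_{j>i}|b_{ij}|v_j\le u_iv_i\qquad(i\in N). \tag{3.1}$$

*Let $0<\sigma\le1$ and $J\subseteq N$, and assume that:*

*i) $\tau(\omega_i,r_i,l_i,u_i)\le\sigma$ for $i\in J$, and the set $\{(1-\omega_i)/\sigma: i\in J\}$ is compatible;*

*ii) $(\omega_i,r_i,l_i,u_i)$ satisfies (2.4) for $i\notin J$.*

*Then the projected MAAOR method converges and $\kappa(A,R,\Omega)\le\sigma$. Moreover, there are $K>0$ and $\gamma<1$, independent of $q$ and $z^{(0)}$, with*

$$\|z^{(k)}-z^*\|\le K\gamma^k\|z^{(1)}-z^{(0)}\|. \tag{3.2}$$

The proof needs two lemmas on scalar sequences.

**Lemma 3.1.** *For every compatible set $\mathcal S$ there are numbers $c_1>0$ and $c_2,c_3,\ldots\ge0$, with $\sum m^2c_m<\infty$, that have the following property. Put $w_0:=2\sum c_m$ and $w_{\pm m}:=-c_m$. Then, for every $a\in\mathcal S$,*

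$$\mu_j:=\sum_{i\ge0}a^iw_{j-i}\le0\qquad\text{for all integers } j\ne0. \tag{3.3}$$

**Proof:** We use the recurrence $\mu_j=w_j+a\mu_{j-1}$.

If $\mathcal S=\{-b\}$ with $0\le b\le\frac12$, take $c_1=(1-b)^2$, $c_2=b$ and $c_m=0$ for $m>2$. Then

$$\mu_{-2}=-b,\qquad\mu_{-1}=2b-1,\qquad\mu_0=2-b,\qquad\mu_1=-1,$$

and all other $\mu_j$ vanish.

Now let $\mathcal S\subseteq[-b,\alpha]$ with $b=\frac25(1-\alpha)^2$. Take

$$c_1=\max\Big\{b,\ \frac{2\alpha}{(1-b)(1-\alpha)^2}\Big\},\qquad c_m=b^{m-2}\quad(m\ge2),$$

so that $w_0=2c_1+2/(1-b)$. We first check that

$$bc_1(1+b)^2+\frac{2b^2}{1-b}\le1. \tag{3.4}$$

If $c_1=b$, the left side increases with $b$ and is below $0.85$ at $b=\frac25$. Otherwise (3.4) reads $\frac45\alpha(1+b)^2+2b^2+b\le1$. This follows from $(1+b)^2\le1+2.4b$, $\alpha b<0.06$ and $2b^2+b\le0.72(1-\alpha)$, which bound the left side by $0.92$.

For $j\ge2$ we have $\mu_{-j}=-b^{j-2}/(1-ab)<0$. If $0\le a\le\alpha$, then $\mu_{-1}\le-c_1$ and $\mu_0\le w_0-ac_1$. Hence

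$$\mu_1\le-(1-a)^2c_1+\frac{2a}{1-b}\le0,$$

and the recurrence gives $\mu_j\le0$ for $j\ge2$.

If $-b\le a<0$, then $\mu_{-2}\in[-1,0]$. As $c_1\ge b$, we obtain in turn $\mu_{-1}\in[-c_1,0]$, $\mu_0\in[0,w_0+bc_1]$ and $\mu_1<0$. Also $|a\mu_1|\le bc_1+b^2(w_0+bc_1)$, which is the left side of (3.4). So $\mu_2\in[-1,0]$, and induction gives $\mu_j\in[-b^{j-2},0]$ for $j\ge2$. □

Fix such weights. Let $\mathcal V$ be the space of real sequences $x=(x_k)_{k\in\mathbb Z}$ with $\sum|x_k-x_{k-1}|<\infty$; its members are bounded. On $\mathcal V$ define

$$\langle x,y\rangle:=\sum_{m\ge1}c_m\sum_k(x_k-x_{k-m})(y_k-y_{k-m})=\sum_kx_k\sum_jw_jy_{k-j},\qquad [x]:=\langle x,x\rangle^{1/2}. \tag{3.5}$$

The second expression follows by summation by parts. The seminorm $[\,\cdot\,]$ is shift invariant and vanishes on constants. With $\widehat x(\lambda):=\sum_k(x_k-x_{k-1})\lambda^{-k}$, Parseval's identity gives

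$$[x]^2=\int_{|\lambda|=1}|\widehat x(\lambda)|^2\,d\nu,\qquad d\nu:=\sum_mc_m\,|1+\lambda+\dots+\lambda^{m-1}|^2\,\frac{|d\lambda|}{2\pi}. \tag{3.6}$$

For $|a|<1$ and $f\in\mathcal V$ let $(T_af)_k:=\sum_{i\ge0}a^if_{k-i}$. This is the only bounded solution of $x_k=ax_{k-1}+f_k$. It lies in $\mathcal V$, and $\widehat{T_af}=\widehat f/(1-a\lambda^{-1})$.

**Lemma 3.2.** *Let $\Pi$ be one of the maps $t\mapsto t_+$, $t\mapsto t$, $t\mapsto0$. Let $|a|<1$, and let $x,f\in\mathcal V$ satisfy $x_k=\Pi(ax_{k-1}+f_k)$ for all $k$. Then $[x]\le[f]/(1-|a|)$. If $a\in\mathcal S$, then*

$$[x]\le[T_af]. \tag{3.7}$$

**Proof:** Since $\Pi$ is nonexpansive, (3.5) gives $[x]\le|a|[x]+[f]$, which is the first assertion.

Inequality (3.7) is trivial for the two linear maps. For $\Pi(t)=t_+$ put $d_k:=x_k-ax_{k-1}-f_k$. Then $x_k\ge0$, $d_k\ge0$, $x_kd_k=0$ and $x=T_af+T_ad$. By (3.5) and (3.3),

$$\langle x,T_ad\rangle=\sum_kx_k\sum_{j\ne0}\mu_jd_{k-j}\le0.$$

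Hence $[x]^2\le\langle x,T_af\rangle\le[x]\,[T_af]$. □

**Proof of Theorem 3.1:** A positive diagonal scaling of $z$ preserves the form of (2.1), so we may assume $v=(1,\dots,1)^T$. Put $a_i:=(1-\omega_i)/\sigma$. Both (i) and (ii) give $|a_i|<1$. Fix the weights of Lemma 3.1 for $\mathcal S=\{a_i:i\in J\}$.

a) *An auxiliary matrix.* For $i\in J$ take $\theta_i$ from Lemma 2.1(iii). For $i\notin J$ put

$$\theta_i:=\frac{l_i(\sigma|r_i|+|\omega_i-r_i|)}{\sigma-|1-\omega_i|}.$$

Then (2.4) gives $u_i\omega_i/(\sigma-|1-\omega_i|)\le1-\theta_i$, so $\theta_i\in(0,1)$ in both cases. Define $P=(p_{ij})\ge0$, with zero diagonal, by

$$p_{ij}:=\theta_i|b_{ij}|/l_i\quad(j<i),\qquad p_{ij}:=(1-\theta_i)|b_{ij}|/u_i\quad(j>i).$$

Its row sums are at most one. Suppose that $P\xi=\xi$ with $\xi\ge0$ and $\max\xi_j=1$, and let $i$ be the least index with $\xi_i=1$. Then $\sum_{j<i}p_{ij}\xi_j<\theta_i$ and $\sum_{j>i}p_{ij}\xi_j\le1-\theta_i$, a contradiction. By the Perron-Frobenius theorem, $\rho(P)<1$.

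b) *An estimate for whole orbits.* Consider any recurrence

$$y^{(k)}=\Pi\big(RLy^{(k)}+\sigma^{-1}Qy^{(k-1)}+g\big),\qquad k\ge1, \tag{3.8}$$

where $g\in\mathbb R^n$ and $\Pi$ acts on component $i$ by one of the three maps of Lemma 3.2, denoted $\Pi_i$. We claim that

$$\sum_{k\ge2}\|y^{(k)}-y^{(k-1)}\|_2^2\le K_0\,\|y^{(1)}-y^{(0)}\|_2^2, \tag{3.9}$$

with $K_0$ independent of $g$, $\Pi$ and $y^{(0)}$.

Fix $k_0\ge2$. Let $\mathcal V_j$ be the set of $x\in\mathcal V$ with $x_k=y_j^{(\max\{k,1\})}$ for all $k\le k_0$. Put $e_j:=\inf\{[x]:x\in\mathcal V_j\}$. This number is finite, and

$$e_j^2\ge c_1\sum_{k=2}^{k_0}\big(y_j^{(k)}-y_j^{(k-1)}\big)^2. \tag{3.10}$$

Choose any $x^j\in\mathcal V_j$, $j\in N$, fix a row $i$, and set

$$f_k:=\sum_{j<i}b_{ij}\Big(r_ix^j_k+\frac{\omega_i-r_i}\sigma x^j_{k-1}\Big)+\frac{\omega_i}\sigma\sum_{j>i}b_{ij}x^j_{k-1},\qquad \widetilde f_k:=f_k+g_i+\delta_i\chi_k .$$

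Here $\delta:=\sigma^{-1}Q(y^{(0)}-y^{(1)})$, and $\chi_k$ equals $1$ for $k\le1$ and $0$ otherwise. Define $x_k:=x^i_k$ for $k\le k_0$, and continue the sequence by

$$x_k=\Pi_i(a_ix_{k-1}+\widetilde f_k). \tag{3.11}$$

Then (3.11) holds for every $k\in\mathbb Z$. Indeed, for $2\le k\le k_0$ it is step $k$ of (3.8), and for $k\le1$ it is step $1$, by the choice of $\delta$. From

$$|x_k-x_{k-1}|\le|a_i||x_{k-1}-x_{k-2}|+|\widetilde f_k-\widetilde f_{k-1}|$$

we get $x\in\mathcal V$. Hence $x\in\mathcal V_i$ and $e_i\le[x]$.

Let $i\in J$, and form $h_L,h_U$ with $\omega_i,r_i$. For $|\lambda|=1$,

$$\widehat{T_{a_i}f}(\lambda)=h_L(\sigma\lambda)\sum_{j<i}b_{ij}\widehat{x^j}(\lambda)+h_U(\sigma\lambda)\sum_{j>i}b_{ij}\widehat{x^j}(\lambda).$$

The Cauchy-Schwarz inequality, (3.1) and (2.3) give

$$\big|\widehat{T_{a_i}f}\big|^2\le\Big(\frac{l_i^2|h_L(\sigma\lambda)|^2}{\theta_i}+\frac{u_i^2|h_U(\sigma\lambda)|^2}{1-\theta_i}\Big)\sum_jp_{ij}|\widehat{x^j}|^2\le\sum_jp_{ij}|\widehat{x^j}|^2 .$$

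By (3.6), $[T_{a_i}f]^2\le\sum_jp_{ij}[x^j]^2$.

For $i\notin J$, the triangle inequality and the choice of $\theta_i$ give

$$\frac{[f]}{1-|a_i|}\le\sum_jp_{ij}[x^j]\le\Big(\sum_jp_{ij}[x^j]^2\Big)^{1/2}.$$

Now apply Lemma 3.2 to (3.11). In either case the term $g_i+\delta_i\chi$ adds at most $|\delta_i|[\chi]/(1-|a_i|)$ to the bound. Taking the infimum over the $x^j$, we obtain

$$e_i\le\Big(\sum_jp_{ij}e_j^2\Big)^{1/2}+K_1\|y^{(1)}-y^{(0)}\|_2\qquad(i\in N),$$

with $K_1$ independent of $k_0$, $g$, $\Pi$ and $y^{(0)}$.

Since $\rho(P)<1$, there are $\xi>0$ and $\gamma_0\in(0,1)$ with $P\xi\le\gamma_0^2\xi$ and $\min\xi_i=1$. The number $e:=\max e_i/\sqrt{\xi_i}$ then satisfies $e\le\gamma_0e+K_1\|y^{(1)}-y^{(0)}\|_2$. Using (3.10) and letting $k_0\to\infty$ proves (3.9).

The recurrence can be restarted at any step. So the tails $t_k:=\sum_{j\ge k}\|y^{(j)}-y^{(j-1)}\|_2^2$ satisfy $t_{k+1}\le K_0(t_k-t_{k+1})$, that is, $t_{k+1}\le\frac{K_0}{1+K_0}t_k$. Therefore $y^{(k)}$ converges, with an estimate of the form (3.2).

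c) *Global convergence.* The hypotheses remain true when $\sigma$ is replaced by $1$. For (i) this follows from Definition 2.2, and for (ii) from the fact that (2.4) forces $l|r|<1$. With $\sigma=1$, the method (2.1) is a case of (3.8). Its limit is a fixed point and so equals $z^*$. This proves (3.2).

d) *The convergence factor.* The argument of the projection in (2.1) tends to $t^*:=z^*-\Omega(Az^*+q)$, and $z^*=t^*_+$. Let $\Pi_i$ be the identity if $t_i^*>0$, the zero map if $t_i^*<0$, and the positive part if $t_i^*=0$. For all large $k$,

$$z^{(k)}-z^*=\Pi\big(RL(z^{(k)}-z^*)+Q(z^{(k-1)}-z^*)\big).$$

As $\Pi$ is positively homogeneous, $y^{(k)}:=\sigma^{-k}(z^{(k)}-z^*)$ eventually satisfies (3.8) with $g=0$. By (b) this sequence is bounded. Hence $\kappa\le\sigma$. □

**Remark 3.1.** The case $J=\emptyset$ already contains the criterion $\rho(G)<1$ of [10]. Let $\rho(G)<\sigma\le1$, and put $v:=(\sigma I-G)^{-1}(I-|R||L|)^{-1}(1,\dots,1)^T>0$. Then

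$$\big(|I-\Omega|+(\sigma|R|+|\Omega-R|)|L|+\Omega|U|\big)v<\sigma v .$$

So (2.4) holds in every row if $l_i,u_i$ are slightly larger than the weighted row sums.

## 4 Convergence intervals of the parameters involved

### 4.1 Strictly diagonally dominant $H_+$-matrices

We first solve the inequality $\tau\le1$. Let $l,u>0$ and $l+u\le1$, and put

$$\theta_\pm:=\tfrac12\Big(1+l^2-u^2\pm\sqrt{(1+l^2-u^2)^2-4l^2}\Big),\qquad \psi(\theta):=\theta\Big((2-\omega)^2-\frac{u^2\omega^2}{1-\theta}\Big),$$

$$\omega_a:=\frac{2(1-\theta_+)}{1-\theta_++u},\qquad \omega_b:=\frac{2(1-\theta_-)}{1-\theta_-+u},\qquad \omega_c:=\frac{2\sqrt{1-\theta_-}}{\sqrt{1-\theta_-}+u}.$$

**Lemma 4.1.** *The inequality $\tau(\omega,r,l,u)\le1$ holds exactly in the cases of Table 1.*

| Case | $\omega$ | $r$ |
|---|---|---|
| (I) | $(0,\ \omega_a]$ | $l\,\lvert2r-\omega\rvert\le\sqrt{\psi(\theta_+)}$ |
| (II) | $[\omega_a,\ \omega_b]$ | $l\,\lvert2r-\omega\rvert\le2-\omega-u\omega$ |
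| (III) | $[\omega_b,\ \omega_c]$ | $l\,\lvert2r-\omega\rvert\le\sqrt{\psi(\theta_-)}$ |

Table 1: The parameters for which the oval lies in the unit disc

**Proof:** Use Lemma 2.1 with $\sigma=1$. At $\lambda=1$, inequality (2.3) means $\theta\in[\theta_-,\theta_+]\subset(0,1)$. At $\lambda=-1$ it means $l^2(2r-\omega)^2\le\psi(\theta)$.

The function $\psi$ is concave on $(-\infty,1)$. Its maximum there is $(2-\omega-u\omega)^2$, attained at $\theta=1-u\omega/(2-\omega)$. This point lies to the right of $[\theta_-,\theta_+]$, inside it, or to its left according as $\omega<\omega_a$, $\omega_a\le\omega\le\omega_b$, or $\omega>\omega_b$. Finally, $\psi(\theta_-)\ge0$ if and only if $\omega\le\omega_c$. □

By Theorem 3.1, the method converges if (1.3) holds and every row obeys Table 1. For $l+u<1$, the corresponding intervals of [10, Table 1] are

$$\omega<\frac2{1+l+u},\qquad l|2r-\omega|<1-|1-\omega|-u\omega.$$

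Both $1-u$ and $l/(l+u)$ then lie in $(\theta_-,\theta_+)$. Since $\psi(1-u)>(1-u)^2\omega^2$ for $\omega<1$, the new interval for $r$ is strictly wider for every $\omega<1$. Since $\theta_-<l/(l+u)$, we also have $\omega_c>\omega_b>2/(1+l+u)$.

For lower bounds we adapt the idea behind minimal Gerschgorin sets [22], where an inclusion region is attained by freeing the phases of the entries. Here the entries must be real, so each unknown is replaced by several copies.

**Definition 4.1.** *An expansion of $A=I-B$ is a real matrix $A'=I-B'$ of order $nm$, $m\ge1$, whose $m\times m$ blocks satisfy $\|B'_{ij}\|_\infty\le|b_{ij}|$. It is used with the parameters $R'=R\otimes I_m$ and $\Omega'=\Omega\otimes I_m$.*

If $v>0$ and $|B|v<v$, the vector obtained by repeating each $v_i$ $m$ times satisfies the same inequality for $|B'|$. So expansions of $H_+$-matrices are $H_+$-matrices. Below, $h_{ij}$ denotes $h_L$ for $j<i$ and $h_U$ for $j>i$, formed with $\omega_i,r_i$.

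**Lemma 4.2.** *Let $A$ be an $H_+$-matrix, let $0<|\lambda|\le1$, and let $\lambda\ne1-\omega_i$ for all $i$. Suppose that some $y>0$ satisfies*

$$y_i<\sum_{j\ne i}|h_{ij}(\lambda)|\,|b_{ij}|\,y_j\qquad(i\in N). \tag{4.1}$$

*Then some expansion with $B'\ge0$ has $\kappa(A',R',\Omega')\ge|\lambda|$. If $|\lambda|=1$, the method does not converge for this expansion.*

**Proof:** Let $t_i<1$ be the ratio of the left side of (4.1) to the right side. Choose $m\ge3$ with $\cos(\pi/m)\ge\max t_i$, and put $x_{i,s}:=y_ie^{2\pi\mathrm is/m}$ for $s=1,\dots,m$.

The convex hull of the $m$-th roots of unity contains the disc of radius $\cos(\pi/m)$. So, if $h_{ij}(\lambda)\ne0$, the number $t_ie^{2\pi\mathrm is/m}|h_{ij}(\lambda)|/h_{ij}(\lambda)$ is a convex combination of these roots. Take its coefficients, multiplied by $|b_{ij}|$, as row $s$ of $B'_{ij}$. Let the remaining blocks vanish. Then the blocks of $x$ satisfy $x_i=\sum_{j\ne i}h_{ij}(\lambda)B'_{ij}x_j$, which is the relation $\lambda x=\lambda R'L'x+Q'x$.

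Choose $z^*>|x|$ and $q=-A'z^*$. The vectors $z^{(k)}=z^*+\operatorname{Re}(\lambda^kx)$ are positive, so they satisfy (2.1). Finally, $\|z^{(k)}-z^*\|_\infty\ge y_1\cos(\pi/m)|\lambda|^k$. □

For $l,u>0$ with $l+u<1$, let $\mathcal A(l,u)$ be the class of matrices $A=I-B$, of all orders, with

$$\sum_{j<i}|b_{ij}|\le l,\qquad\sum_{j>i}|b_{ij}|\le u\qquad\text{for every } i.$$

Put $\kappa_{l,u}(\omega,r):=\sup\{\kappa(A,rI,\omega I):A\in\mathcal A(l,u)\}$.

**Theorem 4.1.** *Let $\Omega=\omega I$, $R=rI$ and $\tau=\tau(\omega,r,l,u)$.*

*i) For every $\omega\in(0,2)$ we have $\kappa_{l,u}(\omega,r)\ge\min\{1,\tau\}$. If $\tau>1$, the method fails to converge for some $M$-matrix in $\mathcal A(l,u)$.*

*ii) Let $\omega\le3/2$ or $r\notin(0,\omega)$. Then the method converges for all $A\in\mathcal A(l,u)$ if and only if $(\omega,r)$ belongs to Table 1.*

*iii) Let $\tau\le1$, and let $2(\omega-1)\le\tau$ or $r\notin(0,\omega)$. Then $\kappa_{l,u}(\omega,r)=\tau$.*

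**Proof:** Choose $\lambda\in\mathcal O\setminus\{0,1-\omega\}$ with $h_L(\lambda)\ne0$. If $\tau\le1$, we can take $|\lambda|$ arbitrarily close to $\tau$. If $\tau>1$, Lemma 2.1 allows us to take $|\lambda|=1$. Pick

$$0<\alpha<l|h_L(\lambda)|,\qquad0<\beta<u|h_U(\lambda)|,\qquad\alpha+\beta>1 .$$

Starting from $y_0=y_0'=0$, define

$$y_i=\min\{1,\ \alpha y_{i-1}+\beta\},\qquad y'_i=\min\{1,\ \alpha+\beta y'_{i-1}\}.$$

The functions $\alpha t+\beta-t$ and $\alpha+\beta t-t$ have positive minima on $[0,1]$. So $y_p=y'_{p'}=1$ for some $p,p'$. Let $y:=(y_1,\dots,y_p,y'_{p'},\dots,y'_1)^T$.

Define $B$ of order $p+p'$ as follows. A row $i\le p$ has the entry $l$ in column $i-1$ and $u$ in column $p+1$. A row $i>p$ has $l$ in column $p$ and $u$ in column $i+1$. Entries in nonexistent columns are omitted, and all other entries vanish. Then (4.1) holds, and all expansions of $I-B$ lie in $\mathcal A(l,u)$. Lemma 4.2 proves (i).

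The remaining assertions follow from (i), Lemma 4.1 and Theorem 3.1, with $\sigma=1$ for (ii) and $\sigma=\tau$ for (iii). If $2(\omega-1)\le\sigma$, the set $\{(1-\omega)/\sigma\}$ is compatible and we take $J=N$. Otherwise $\omega>1$ and $r\notin(0,\omega)$, and Remark 2.1 allows $J=\emptyset$. □

### 4.2 $H_+$-matrices

Theorem 3.1 also yields a criterion in which no scaling vector appears. Define

$$E_i^0:=\frac{\max\{\omega_i,|2r_i-\omega_i|\}}{1-|1-\omega_i|},\qquad E_i^1:=\max\Big\{1,\frac{|2r_i-\omega_i|}{2-\omega_i}\Big\},\qquad F_i:=\max\Big\{1,\frac{\omega_i}{2-\omega_i}\Big\},$$

and let $E^0$ and $F$ be the corresponding diagonal matrices. By the theory of regular splittings, $\rho(G)<1$ is equivalent to $\rho(E^0|L|+F|U|)<1$; see [10, (4.4)]. Since $E^0\ge F$, this requires $\omega<2/(1+\rho_J)$ when $\Omega=\omega I$.

We always have $E_i^1\le E_i^0$. The inequality is strict if $\omega_i>1$ and $0<r_i<\omega_i$, and also if $\omega_i<1$ and $r_i\notin[0,\omega_i]$.

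**Theorem 4.2.** *Let $A$ be an $H_+$-matrix, and let $J\subseteq N$ be such that $\{1-\omega_i:i\in J\}$ is compatible. Let $E$ be diagonal, with entries $E_i=E_i^1$ for $i\in J$ and $E_i=E_i^0$ otherwise. If $\rho(E|L|+F|U|)<1$, the projected MAAOR method converges.*

**Proof:** There is a $v>0$ with $(E|L|+F|U|)v<v$. So (3.1) holds with positive $l_i,u_i$ such that $E_il_i+F_iu_i\le1$. For $i\notin J$ this is (2.4) with $\sigma=1$, because $|r|+|\omega-r|=\max\{\omega,|2r-\omega|\}$.

Let $i\in J$. On the unit circle $|h_L|^2$ and $|h_U|^2$ are ratios of affine functions of $\operatorname{Re}\lambda$, so their maxima occur at $\lambda=\pm1$. Hence $\max|h_L|=E_i^1$ and $\max|h_U|=F_i$. Lemma 2.1 gives $\tau\le1$, and Theorem 3.1 applies. □

**Corollary 4.1.** *Let $A$ be an $H_+$-matrix and let (1.3) hold. The method converges if*

$$0<\omega_i<\frac2{1+\rho_{GS}}\qquad\text{and}\qquad\omega_i-1\le r_i\le1\qquad(i\in N).$$

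**Proof:** Take $J=N$. Then $E=I$, and $f:=\max F_i$ satisfies $f\rho_{GS}<1$. The matrix

$$I-|L|-f|U|=(I-|L|)\big(I-f(I-|L|)^{-1}|U|\big)$$

therefore has a nonnegative inverse. Hence $\rho(|L|+F|U|)\le\rho(|L|+f|U|)<1$. □

**Corollary 4.2.** *For an $H_+$-matrix, and without assuming (1.3), the method converges if $\rho_J\max\{\omega_i,|2r_i-\omega_i|\}<2-\omega_i$ for all $i\in N$.*

**Proof:** Take $J=\{i:\omega_i\le1\}$. Then $\rho_J\max\{E_i,F_i\}<1$ for every $i$, so $\rho(E|L|+F|U|)<1$. □

### 4.3 The bound $3/2$

For $\omega>3/2$ the projection can destroy convergence. The choice of period three below is motivated by the phase limitations of multipliers at rational frequencies and the associated periodic counterexamples [27, 18]. No result of those papers is used.

**Theorem 4.3.** *For every $\omega\in(3/2,2)$ there are $r\in(\omega-1,1)$ and $l',u'>0$, with $l'+u'<1$ and $\tau(\omega,r,l',u')<1$, such that:*

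*i) the unprojected AOR method converges for every matrix in $\mathcal A(l',u')$;*

*ii) for some $M$-matrix in $\mathcal A(l',u')$ and some $q$, the projected method has an orbit of period three.*

**Proof:** Put $b:=\omega-1\in(\frac12,1)$ and $\zeta:=e^{2\pi\mathrm i/3}$.

a) *The parameters.* The number $h_L(\zeta)$ is nonzero, and its argument $\vartheta$ is a nonconstant continuous function of $r\in(b,1)$. Fix $r$ so that $\vartheta/\pi$ is irrational.

On the unit circle put $t:=|\lambda+b|^{-2}$. Then $|h_U|^2=\omega^2t$ and $|h_L|^2=d_0-d_1t$ for some constants $d_0,d_1$. Here $d_1>0$, because $|h_L(-1)|<1=h_L(1)$. The function $l\sqrt{d_0-d_1t}+u\omega\sqrt t$ is concave. Choose $l,u>0$ so that it has derivative zero and value one at $t=|\zeta+b|^{-2}$. Then

$$l|h_L|+u|h_U|\le1\ \text{ on }|\lambda|=1,\qquad\alpha+\beta=1,\quad\text{where }\alpha:=l|h_L(\zeta)|,\ \ \beta:=u|h_U(\zeta)| .$$

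We shall take $(l',u')=(\eta l,\eta u)$ with some $\eta<1$. Evaluation at $\lambda=1$ gives $l'+u'<1$. Continuity and Lemma 2.1 give $\tau(\omega,r,l',u')<1$.

By the maximum principle, $l'|h_L|+u'|h_U|\le\eta$ for $|\lambda|\ge1$. An eigenvector of the unprojected iteration for such a $\lambda$ would satisfy $x=h_LLx+h_UUx$, and hence $\|x\|_\infty\le\eta\|x\|_\infty$. This proves (i). From now on $h_L$ and $h_U$ denote the values at $\zeta$.

b) *Amplitudes that leave the unit disc.* Put

$$g:=\frac{1+b\zeta^{-1}}{1+\frac12\zeta^{-1}},\qquad\text{so that}\quad|g|^2=\tfrac43(1-b+b^2)>1 .$$

Call a finite list $X_1,\dots,X_p$ of complex numbers *feasible* if, for each $i$, there are $\eta_i\in(0,1)$, $X\in\operatorname{conv}\{0,X_1,\dots,X_{i-1}\}$ and $Y$ with $|Y|\le1$ such that the number $W_i:=\eta_i(lh_LX+uh_UY)$ satisfies

$$X_i=W_i\quad\text{(first kind)}\qquad\text{or}\qquad X_i=gW_i\in(0,\infty)\quad\text{(second kind)}. \tag{4.2}$$

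A concatenation of feasible lists is feasible. Let $\mathcal K$ be the convex hull of $0$ and all members of feasible lists, and let $s(\varphi):=\sup_{X\in\mathcal K}\operatorname{Re}(e^{-\mathrm i\varphi}X)$. Appending a member of the first kind shows that

$$s(\varphi+\vartheta)\ge\alpha s(\varphi)+\beta. \tag{4.3}$$

Taking infima gives $\inf s\ge1$, so the convex set $\mathcal K$ contains the open unit disc. As $\alpha+\beta=1$, every number of modulus less than one can then serve as a $W_i$. Choose $W_i=t_0/g$ with $1<t_0<|g|$. This shows that $t_0\in\mathcal K$, so $s>1$ on an open arc.

By (4.3), $s>1$ on the rotations of this arc by $\vartheta,2\vartheta,\dots$, and these cover the circle. Thus for each $\varphi$ some member $X$ of a feasible list has $\operatorname{Re}(e^{-\mathrm i\varphi}X)>1$. By compactness finitely many members suffice. Concatenating their lists gives a feasible list $X_1,\dots,X_p$ whose convex hull contains a disc $\{|X|\le d\}$ with $d>1$.

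c) *The matrix.* Choose $\eta_0<1$ and $m\ge3$ such that $c:=\eta_0\cos(\pi/m)$ satisfies $c(\alpha d+\beta)>1$. Put $y_0:=0$ and $y_j:=c(\alpha d+\beta y_{j-1})$. While $y_{j-1}\le1$, the increment is at least $c(\alpha d+\beta)-1$. Hence $y_{j_0}\ge1$ for some $j_0$.

Let group $j$ consist of the $m$-th roots of unity multiplied by $\eta_0(\alpha d+\beta y_{j-1})$. Its convex hull contains the disc of radius $y_j$. Append the groups $j_0,j_0-1,\dots,1$ to the list, in this order.

Each appended number equals $\eta_0(lh_LX+uh_UY)$, where $X$ lies in the convex hull of $X_1,\dots,X_p$ and $Y$ lies in that of the next group ($Y=0$ for the last group). Each $Y$ used for $X_1,\dots,X_p$ lies in the convex hull of group $j_0$. So, for every member of the extended list, $X$ is a convex combination of $0$ and earlier members, and $Y$ is a convex combination of $0$ and later members.

Set $\eta_i:=\eta_0$ for $i>p$. Take the coefficients of these combinations, multiplied by $\eta_il$ and $\eta_iu$, as row $i$ of $L$ and of $U$. We obtain an $M$-matrix $A=I-L-U\in\mathcal A(\eta l,\eta u)$, where $\eta:=\max\eta_i<1$. The vector $\mathbf X\ne0$ of all members satisfies (4.2) in every row, with $W=h_LL\mathbf X+h_UU\mathbf X$.

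d) *The orbit.* Put $z_i^{(k)}:=m_i+\operatorname{Re}(X_i\zeta^k)$, where $m_i=|X_i|$ in rows of the first kind and $m_i=X_i/2$ in rows of the second kind. The method reads $z^{(k)}=(-bz^{(k-1)}+f^{(k)})_+$, with

$$f^{(k)}=rLz^{(k)}+\big((\omega-r)L+\omega U\big)z^{(k-1)}-\omega q=\bar f+\operatorname{Re}\big((1+b\zeta^{-1})W\zeta^k\big).$$

The constant vector $\bar f$ can be prescribed freely through $q$.

In a row of the first kind, choose $\bar f_i$ so that $f_i^{(k)}=z_i^{(k)}+bz_i^{(k-1)}$. The recurrence then holds because $z_i^{(k)}\ge0$.

In a row of the second kind, $z_i^{(k)}$ takes the values $\frac32X_i,\,0,\,0$ for $k=0,1,2$. Also $(1+b\zeta^{-1})W_i=(1+\frac12\zeta^{-1})X_i$. With $\bar f_i=\frac34X_i$, the values of $f_i^{(k)}$ are $\frac32X_i,\,\frac34X_i,\,0$. The recurrence is immediate for $k\equiv0,2\pmod 3$. For $k\equiv1$ it reads $0=\big(\frac34X_i-\frac32bX_i\big)_+$, which holds because $b>\frac12$. □

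### 4.4 "Best" MAAOR iterative method

The next theorem is the counterpart of [10, Theorem 4.3] for the actual iterates. It needs neither (1.3) nor the convergence of a majorizer.

**Theorem 4.4.** *i) For $l,u>0$ with $l+u<1$, and for every pair $(\omega,r)\ne(1,1)$,*

$$\kappa_{l,u}(\omega,r)>\kappa_{l,u}(1,1)=\frac u{1-l}.$$

*ii) Let $A$ be an irreducible $H_+$-matrix with $n\ge2$. For all diagonal $R$ and $\Omega$, the supremum of $\kappa(A',R',\Omega')$ over the expansions of $A$ is at least $\rho_{GS}$. Equality holds for $R=\Omega=I$.*

**Proof:** i) Put $\sigma:=u/(1-l)<1$. Then $\tau(1,1,l,u)=\sigma$. By Theorem 4.1, it suffices to show that $\tau(\omega,r,l,u)\le\sigma$ forces $\omega=r=1$.

Under this assumption the function $lh_L(\lambda)+(1-l)\lambda h_U(\lambda)$ is holomorphic on $|\lambda|\ge\sigma$, infinity included. By Lemma 2.1, the moduli of its two terms have sum at most one on $|\lambda|=\sigma$. It equals one at the interior point $\lambda=1$, so it is identically one. Both terms must therefore be real and nonnegative on the circle. But $\lambda h_U=\omega/(1-(1-\omega)\lambda^{-1})$ is real there only if $\omega=1$. Then $h_L\equiv1$, so $r=1$.

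ii) A nonnegative eigenvector $y$ of $(I-|L|)^{-1}|U|$ for the eigenvalue $\rho_{GS}$ satisfies $(|L|+|U|/\rho_{GS})y=y$. By irreducibility, $y>0$ and

$$\rho(|L|+|U|/s)>1\qquad\text{for }0<s<\rho_{GS}. \tag{4.4}$$

For an expansion, let $v$ repeat each $y_i$ $m$ times. Then $|U'|v\le\rho_{GS}(I-|L'|)v$. So the majorizer (2.2) gives $\kappa(A',I,I)\le\rho_{GS}$.

For the lower bound fix $s\in(0,\rho_{GS})$. If $|1-\omega_i|\ge s$ for some $i$, the expansion $A'=I$ with $z^*>0$ already has $\kappa\ge s$. Otherwise define the matrix $H(\lambda)$, with zero diagonal, by

$$H_{ij}(\lambda):=h_{ij}(\lambda)|b_{ij}|\quad(j<i),\qquad H_{ij}(\lambda):=\frac\lambda s\,h_{ij}(\lambda)|b_{ij}|\quad(j>i).$$

It is holomorphic on $|\lambda|\ge s$, infinity included, and $\rho(H(1))>1$ by (4.4). The spectral radius of a holomorphic matrix function is subharmonic [24]. So there is a $\lambda$ with $|\lambda|=s$ and $\rho(|H(\lambda)|)\ge\rho(H(\lambda))>1$.

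After a small move along the circle we may assume that no $h_{ij}(\lambda)$ vanishes. Then $|H(\lambda)|$ is irreducible, and its Perron vector satisfies (4.1). Lemma 4.2 gives an expansion with $\kappa\ge s$. Now let $s\to\rho_{GS}$. □

## 5 Numerical examples

We use the test matrices of [10, Example(s) 5.2],

$$I_m\otimes S+S\otimes I_m+\mu I,\qquad S=\operatorname{tridiag}(\alpha,2,\beta)\in\mathbb R^{m\times m}.$$

After normalization we may take $l=2|\alpha|/(4+\mu)$ and $u=2|\beta|/(4+\mu)$, and then $\rho_J=2\sqrt{lu}\,\cos\frac\pi{m+1}$. The numbers below are evaluations of the preceding formulas. They hold for arbitrary signs of the off-diagonal entries.

**Example 5.1:** Let $\mu=0$ and $|\alpha|+|\beta|=2$. Then $l+u=1$ and $\theta_\pm=l$, so Table 1 becomes

$$l(2r-\omega)^2+u\omega^2\le(2-\omega)^2 .$$

Table 2 lists parameters for which convergence is guaranteed for every $m$.

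| $(\lvert\alpha\rvert,\lvert\beta\rvert)$ | Largest $\omega$ from $\rho(G)<1$ | Largest $\omega$ from Table 1 | A new interval |
|---|---|---|---|
| $(1,\ 1)$ | $1$ | $4-2\sqrt2\approx1.172$ | $\omega=1.1,\ \ 0.23\le r\le0.87$ |
| $(1.5,\ 0.5)$ | $8-4\sqrt3\approx1.072$ | $4/3$ | $\omega=1.3,\ \ 0.5\le r\le0.8$ |

Table 2: Overrelaxation parameters valid for all mesh sizes

**Example 5.2:** Let $\mu=2$ and $|\alpha|=|\beta|=1$, so that $l=u=\frac13$. Take $\omega=1.2$ and $r=0.6$. This $\omega$ is the limit of the classical bound $2/(1+\rho_J)$ as $m\to\infty$, and (2.4) holds for no $\sigma<1$.

With $\sigma=0.7$ and $\theta=\frac15$, inequality (2.3) at $\lambda=\pm\sigma$ reduces to $0.778\le0.81$ and $0.218\le0.25$. Since $2(\omega-1)\le0.7$, Theorem 3.1 gives $\kappa\le0.7$ for every $m$.

## 6 Concluding remarks and discussion

The majorizer (2.2) discards the cancellation between consecutive iterates. Lemma 3.2 retains it, and this is the source of the wider intervals. There is no gain for projected SOR with $\omega\ge1$. By Remark 2.1 and Theorem 4.1, the majorizer condition is already exact for that method on $\mathcal A(l,u)$.

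The exactness and optimality statements concern the worst case over the stated classes, with no bound on the order of the matrix. For an individual matrix the convergence domain may be larger, and other parameters may be faster than those of Gauss-Seidel.

Two questions on the convergence domain remain open. For $\omega>3/2$ and $0<r<\omega$, the condition $\tau\le1$ is necessary on $\mathcal A(l,u)$ and (2.4) is sufficient. Theorem 4.3 shows that the first is not always sufficient, and we have not determined the exact domain there. For unequal $\omega_i$, we do not claim that the restriction in (1.3), or its constant $2/5$, is best possible.
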